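# When Is a Truncated Likelihood a Likelihood? One Sign Obstruction for Estimation, Testing, and Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting a log-density, a score, or a log-likelihood ratio onto polynomials of degree $m$ can give a leading coefficient of the wrong sign. The projected log-density then cannot be normalized, the estimating equation has false roots, and the test loses its power against large shifts. We ask whether these failures disappear at high order. For symmetric laws with regular tails of order $\exp(-|x|^\beta)$ and a polynomially bounded score, they disappear only if the series terminates. Otherwise the wrong sign occurs on a set of orders of positive lower logarithmic density, and at no fewer than $M^{\min(1,1/\beta)-o(1)}$ of the first $M$ orders. For each $\beta>1$, a single law shows that the exponent $1/\beta$ is optimal for all three objects. The lower bounds follow from a theorem of Pólya–Macintyre type on the sign changes of the orthogonal-polynomial coefficients of a polynomially bounded function. It requires no formula for the polynomials and no smoothness of the function or the weight.

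**Keywords:** Stochastic polynomials; captured fraction; score matching; sign changes; total positivity; exponential weights.

**Mathematics Subject Classification (2020):** 42C05 (primary); 62E17; 62F10; 30B10; 15B48.

## 1 Introduction

Zabolotnii [1] treats estimation, testing, and decomposition as projections of three objects onto one finite basis. The objects are the score, the log-likelihood ratio, and the log-density. Each projection is assessed by its captured fraction $\kappa_m$, the share of the object's variance that it retains. With a polynomial basis and a finite exponential moment, $\kappa_m\to1$.

A projection is meant to replace its object, and this also requires the right behavior at infinity. A negative log-density must tend to $+\infty$. An estimating function should push a distant parameter value back toward the truth. A statistic for detecting a shift should stay large when the shift is large. For polynomials, all three requirements concern the sign of the leading coefficient, which $\kappa_m$ does not record. *Can a series that never terminates keep the right sign from some order on?*

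**Thesis.** For symmetric laws with regular tails of order $\exp(-|x|^\beta)$, it cannot. The reason is that all three objects grow only polynomially. A nonterminating series can represent such an object only through cancellation between terms of opposite sign, and we bound from below how often the sign must change.

**Relation to prior work.** For power series, this principle goes back to Pringsheim, Fabry, Pólya, and Macintyre [2–4]. It transfers to Hermite series through $\mathbb E H_k(X+t)=t^k$. In the likelihood problem, however, the orthogonality weight comes from the density being expanded, and a Gaussian density has a terminating series. The weights that matter here have no such identity in general. We replace it by total positivity and a determinant estimate.

**Contributions.**

**C1.** *A sign-change theorem.* On the half-line, for every weight in the tail class of Definition 1, a nonterminating orthogonal expansion of a polynomially bounded function changes sign with positive lower logarithmic density (Theorem 2).

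**C2.** *The three tasks.* For symmetric laws in that class with a polynomially bounded score, each of the three series either terminates or has the wrong sign on such a set of orders. The count up to $M$ is then at least $M^{\min(1,1/\beta)-o(1)}$ (Theorem 1).

**C3.** *Sharpness.* For every $\beta>1$ the exponent is attained, and logarithmic density cannot be replaced by ordinary lower density (Theorem 3).

**C4.** *Other bases.* Corresponding lower bounds hold for equally spaced fractional powers, and for a logarithmic basis under power-law tails (§7).

## 2 Related work

**Truncations that leave the model.** Marcinkiewicz [5] showed that a polynomial cumulant function has degree at most two. Barton and Dennis [6] studied when low-order Gram–Charlier curves are nonnegative. Those expansions are of the cumulant function and of the density. Zabolotnii [7] notes that an odd exponent cannot be normalized on the line. That obstruction is one of parity, whereas ours affects orders of the correct parity.

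**Score matching and estimating equations.** The projected score is the population score-matching fit [8] in a polynomial exponential family, and it is the estimating function of polynomial maximization [9]. Multiple roots of estimating equations are a familiar difficulty [10]. We know of no earlier result showing that they must recur as the order grows.

**Sign changes of power series.** Fabry's theorem relates sign changes of Taylor coefficients to singularities; see Pólya [2] and Eremenko [3]. Macintyre [4] proved that a nonconstant entire function $\sum a_kz^{n_k}$ with $\sum1/n_k<\infty$ is unbounded on the positive ray. Wiman's theorem gives the same conclusion for order below $1/2$ [11]. Propositions 3 and 4 play the roles of these two results.

**Exponential weights and total positivity.** The theory of exponential weights [12, 13] estimates the sizes of orthogonal polynomials and of expansion coefficients. We have found no general bound there on how often the coefficients change sign. The exchange step in Lemma 3 is the idea of Smith's improvement theorem for Descartes systems [14]. We also use two matrix theorems [15]:

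- *Whitney.* A matrix whose minors are all nonnegative (a totally nonnegative matrix) is a limit of matrices whose minors are all positive.
- *Cryer.* If a square matrix has all minors positive, the unit lower triangular factor in its $LDU$ factorization is totally nonnegative.

## 3 The truncated series

**Definition 1 (Tail class).** A probability density $w$ on $(0,\infty)$ belongs to $\mathcal T_b$, $b>0$, if there is a $C^2$ function $U$ such that, as $y\to\infty$,
$$
\log w(y)=-U(y)+O(\log y),\qquad \Big(y\frac{d}{dy}\Big)^2U(y)\asymp y^b .
$$
An even density on $\mathbb R$ belongs to $\mathcal T_\beta$ if the density of $|X|$ does.

Only the comparison function $U$ has to be smooth. The class contains the generalized Gaussian, Laplace, and logistic laws, and all symmetric finite Gaussian mixtures. It is preserved when the density is multiplied by a positive power of $y$ and renormalized. If $Z$ has a density in $\mathcal T_\beta$, then $Z^\eta$ has one in $\mathcal T_{\beta/\eta}$.

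**Standing assumption.** The density $p\in\mathcal T_\beta$ is even, positive, and locally Lipschitz. Its location score $S=-p'/p$ is bounded by a polynomial.

Fix $\theta>0$ and put
$$
\Lambda(x)=\log\frac{p(x-\theta)}{p(x+\theta)},\qquad \bar p(x)=\frac{p(x-\theta)+p(x+\theta)}2 .
$$
The mixture $\bar p$ also lies in $\mathcal T_\beta$, with comparison function $U(x-\theta)$. Indeed, $U'=O(x^{\beta-1})$ and $U''=O(x^{\beta-2})$, so the shift changes $(x\,d/dx)^2U$ by $O(x^{\beta-1})$.

**Definition 2 (Inverted order).** Let $P_m$ be the monic orthogonal polynomials of a measure $\nu$. Let $z_m=\sum_{j\le m}a_jP_j$ be the projection of $z\in L^2(\nu)$ onto polynomials of degree at most $m$. An order $m\ge1$ is *inverted* if $a_m<0$. The series *terminates* if $a_m=0$ for all large $m$.

When $\beta\ge1$, polynomials are dense in $L^2(\nu)$ for the measures below. Termination then means that $z$ is a polynomial.

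## 4 One sign, read on three objects

Table 1 lists the three objects of [1], with the sign of the log-density reversed.

**Table 1.** The objects and their reference measures.

| Task | Object $z$ | Measure $\nu$ | Orders that contribute |
|---|---|---|---|
| Decomposition | $-\log p$ | $p$ | even |
| Estimation | $S$ | $p$ | odd |
| Detection | $\Lambda$ | $\bar p$ | odd |

**Proposition 1 (What an inverted order does).** *Let $m$ be inverted for the object concerned, and let $X\sim p$.*

*(a) Decomposition. The function $e^{-z_m}$ is not integrable.*

*(b) Estimation. The population estimating function $\ell(t)=\mathbb E S_m(X+t)$ has nonzero real roots. If $\Psi'=S_m$, the criterion $t\mapsto-\sum_i\Psi(X_i-t)$ is unbounded above for every sample.*

*(c) Detection. For any fixed sample size and threshold, the test rejecting for large $\sum_i\Lambda_m(X_i)$ has power tending to zero as the true location tends to $+\infty$.*

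*Proof.* In every case $z_m(x)\to-\infty$ as $x\to+\infty$. This gives (a), (c), and the second part of (b). The odd polynomial $\ell$ also tends to $-\infty$. Integration by parts gives $\ell'(0)=\langle S_m,S\rangle=\|S_m\|^2>0$, so $\ell$ has a positive root. ∎

**Theorem 1 (Termination or recurrent inversion).** *Under the standing assumption, consider any row of Table 1. Either the series terminates, or its set $\mathcal B$ of inverted orders satisfies*
$$
\liminf_{M\to\infty}\frac1{\log M}\sum_{m\in\mathcal B,\ m\le M}\frac1m>0,
\qquad
\#\big(\mathcal B\cap[1,M]\big)\ge M^{\min(1,1/\beta)-o(1)} .
$$
*In the second case the orders with $a_m>0$ satisfy the same bounds.*

The proof is completed in §5.5.

## 5 Sign changes and termination

Let $\mu$ have a density $w\in\mathcal T_b$ and monic orthogonal polynomials $\pi_k$. Let $f\in L^2(\mu)$ be real and of polynomial growth at infinity. Write its partial sums as $f_n=\sum_{k\le n}a_k\pi_k$. Let $N(s)$ count the sign changes of $(a_k)_{k\le s}$, with zeros deleted.

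**Theorem 2 (Sign changes).** *There is $\delta>0$, depending only on $\mu$, with the following property. If infinitely many $a_k$ are nonzero, then*
$$
\liminf_{M\to\infty}\frac1{\log M}\int_1^M\frac{N(s)}{s^2}\,ds\ge\delta,
\qquad
N(M)\ge M^{\min(1,\,1/(2b))-o(1)} .
$$

The proof tests $f$ against the tilted measures $y^l\,d\mu$. These averages grow only polynomially in $l$. We show that few sign changes then force small coefficients (§5.2–5.3), and that the coefficients of a nonterminating series cannot be that small (§5.4).

Normalize $\|f\|_{L^2(\mu)}=1$. The constants $C,c>0$ depend only on $\mu$, while $C_f$ may also depend on $f$. They may change from line to line.

### 5.1 Estimates for the weight

Put
$$
\sigma_l=\int y^l\,d\mu,\qquad d\mu_l=\frac{y^l\,d\mu}{\sigma_l},\qquad y^j=\sum_{k\le j}L_{jk}\pi_k(y).
$$
Write $E_l$ and $\|\cdot\|_l$ for the mean and the $L^2$ norm under $\mu_l$, and $\|\cdot\|=\|\cdot\|_0$.

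For large $y$, the function $yU'(y)$ is increasing, and both it and $U(y)$ are comparable to $y^b$. For $l\ge l_0$, let $r_l$ solve $r_lU'(r_l)=l$. Definition 1 gives
$$
r_l\asymp l^{1/b},\qquad dr_l/dl\asymp l^{1/b-1}. \tag{1}
$$
We use Nikolskii's inequality in the form $\sup_J|h|\le(k+1)|J|^{-1/2}\|h\|_{L^2(J,dy)}$, for a polynomial $h$ of degree at most $k$ and an interval $J$.

**Lemma 1.** *With the convention $0^0=1$:*

*(a) $\sigma_{l+j}/\sigma_l\le\big(C(l+j)^{1/b}\big)^j$.*

*(b) For $l\ge l_0$, the density of $\mu_l$ is at least $l^{-C}$ on $[r_l,r_{l+1}]$.*

*(c) $\|\pi_k\|\ge(ck^{1/b})^k$ and $\|\pi_k\|_l\le\big(C(k+l)^{1/b}\big)^k$.*

*(d) $|L_{jk}|\le C^j j^{(j-k)/b}$.*

*(e) $\|f\|_l\le(l+2)^{C_f}$.*

*Proof.* Since $-\log w\asymp y^b$ at infinity, we have $c^ll^{l/b}\le\sigma_l\le C^ll^{l/b}$. For $l\ge1$, log-convexity of the moments gives
$$
\sigma_{l+1}/\sigma_l\le(\sigma_{2l}/\sigma_l)^{1/l}\le Cl^{1/b}.
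$$
This proves (a). Part (e) follows from (a) by splitting the integral at a point beyond which $f$ is bounded by a power.

For (b), let $\psi(l)=l\log r_l-U(r_l)$. This is the maximum of $l\log y-U(y)$ over the tail, and $\psi'(l)=\log r_l$. Hence $\sigma_l\le C^l+e^{\psi(l+C)}\le l^Ce^{\psi(l)}$. On $[r_l,r_{l+1}]$ the function $y^{l+1}e^{-U(y)}$ increases, so $y^lw(y)\ge l^{-C}e^{\psi(l)}$ there.

For (c), let $k\ge1$. On an interval $[Bk^{1/b},2Bk^{1/b}]$, with $B$ a large constant, we have $w\ge e^{-Ck}$. Nikolskii's inequality on this interval and Chebyshev's growth bound outside it give
$$
|\pi_k(y)|\le C^k\|\pi_k\|\,(1+y/k^{1/b})^k,\qquad y\ge0 .
$$
Letting $y\to\infty$ gives the lower bound. Since $\|\pi_k\|\le\|y^k\|\le(Ck^{1/b})^k$, we also get $|\pi_k(y)|\le C^k(k^{1/b}+y)^k$. Together with (a), this gives the upper bound.

Finally, (d) follows from $|L_{jk}|\le\|y^j\|/\|\pi_k\|$ and $(j/k)^k\le e^j$. ∎

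### 5.2 Recovering a polynomial from its tilted means

Through §5.4, $M$ is a sufficiently large integer and $Y=M^{1/b}$.

**Lemma 2.** *If $1\le d\le M/32$ and $h=\sum_{k\le d}h_k\pi_k$, then*
$$
|h_k|\,Y^k\le C^dM^C\max_{l\le M}|E_lh|\qquad(0\le k\le d).
$$

*Proof.* Let $[h]$ be the Euclidean norm of the coefficients of $h$ in the basis $(y/Y)^j$. By Lemma 1(d), $|h_k|Y^k\le C^d[h]$. So we may assume $[h]=1$, and it suffices to prove
$$
\varepsilon:=\max_{l\le M}|E_lh|\ge C^{-d}M^{-C}.
$$
Put $D=2d$, and for $0\le i,j\le D$ define
$$
l(i)=\lceil M/4\rceil+i\Big\lfloor\frac M{4D}\Big\rfloor,\qquad A_{ij}=E_{l(i)}(y/Y)^j .
$$
We bound $\det A$ from both sides.

*Lower bound.* Let $\Delta$ denote the Vandermonde product. Andréief's identity gives
$$
\det(\sigma_{l(i)+j})=\int_{y_0<\dots<y_D}\det\big(y_s^{\,l(i)}\big)\,\Delta(y)\prod_s d\mu(y_s).
$$
The quotient $\det(y_s^{\,l(i)})/\Delta(y)$ is a Schur polynomial. Its coefficients are nonnegative, and it contains the monomial $\prod_sy_s^{\,l(s)-s}$. Therefore
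$$
\det A\ge\int_{y_0<\dots<y_D}\Delta(y/Y)^2\prod_s(Y/y_s)^s\,\prod_s d\mu_{l(s)}(y_s).
$$
Restrict each $y_s$ to $[r_{l(s)},r_{l(s)+1}]$. By Lemma 1(b) and (1), this interval has $\mu_{l(s)}$-measure at least $M^{-C}$. Consecutive $l(s)$ differ by at least $\max(4,M/(8D))$. So (1) also gives $y_s\le CY$, and $y_t-y_s\ge c(t-s)Y/D$ for $s<t$. Since
$$
\prod_{s<t}\frac{t-s}D=\prod_{t=1}^D\frac{t!}{D^t}\ge C^{-D^2},
$$
we obtain
$$
\det A\ge C^{-d^2}M^{-Cd}. \tag{2}
$$

*Upper bound.* View $A$ as a map on polynomials of degree at most $2d$, normed by $[\,\cdot\,]$. By Lemma 1(a), its norm is at most $C^d$. For $i\le d$ and $l=l(s)$,
$$
\big|E_l\big((y/Y)^ih\big)\big|=\frac{\sigma_{l+i}}{\sigma_lY^i}\,|E_{l+i}h|\le C^i\varepsilon .
$$
Hence $|A(uh)|\le C^d\varepsilon\,[u]$ for every polynomial $u$ of degree at most $d$.

Mahler's measure, taken in the variable $y/Y$, is multiplicative. It is at most $[\,\cdot\,]$, and on degree at most $d$ it is at least $2^{-d}[\,\cdot\,]$. Thus $[uh]\ge4^{-d}[u]$. It follows that $A$ has norm at most $C^d\varepsilon$ on the $(d+1)$-dimensional space of the products $uh$. So $d+1$ of its singular values are at most $C^d\varepsilon$, and
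$$
\det A\le(C^d\varepsilon)^{d+1}C^{d^2}.
$$
Comparison with (2) finishes the proof. ∎

### 5.3 Trading degree for sign changes

Lemma 2 costs a constant factor per degree. We now replace the degree by the number of sign changes.

**Lemma 3.** *Let $W$ be totally nonnegative, with rows $0,\dots,d$ and columns $0,\dots,n$, where $n\ge d$. Suppose its leading square block $W_0$ is invertible. If $k\le d$ and $u\in\mathbb R^{n+1}$ has at most $d-k$ sign changes, then*
$$
|u_k|\le\|Wu\|_\infty\,\max\{|h_k|:\ \|W_0h\|_\infty\le1\}.
$$

*Proof.* Assume $u_k>0$. Append $d$ zero columns to $W$ and $d$ zero entries to $u$. By Whitney's theorem and continuity, we may then assume that all minors of $W$ are positive.

Let $I$ be a set of $d+1$ columns containing $0,\dots,k$. Let $v^I$ be row $k$ of $W_I^{-1}$, and put $q=v^IW$. Then $q_k=1$, and $q_i=0$ for the other $i\in I$. For $i\notin I$, Cramer's rule shows that $q_i$ has the sign
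$$
(-1)^{\#\{j\in I:\ k<j<i\}}.
$$
Take $I$ to consist of $0,\dots,k$, the indices beyond $k$ at which $u$ takes a new sign, and as many appended indices as are needed. Then $q_iu_i\ge0$ for all $i$, so
$$
u_k\le q\cdot u\le\|v^I\|_1\,\|Wu\|_\infty .
$$

It remains to show that $\|v^I\|_1$ is largest for $I=\{0,\dots,d\}$, where it equals the maximum in the statement. The matrix $W_I^{-1}$ has checkerboard signs. Hence $h^I=W_I^{-1}(1,-1,1,\dots)^\top$ has the signs $+,-,+,\dots$ along $I$, and $|h_k^I|=\|v^I\|_1$. Extend $h^I$ by zero outside $I$.

Suppose $j\in I$ and $j-1\notin I$, with $j>k$. Let $I'$ be obtained by replacing $j$ with $j-1$. The difference $h^{I'}-h^I$ is a nonzero null vector of $W$ supported on $d+2$ columns, so its entries alternate strictly along $I\cup I'$. At $j-1$ it equals $h^{I'}_{j-1}$. Its sign at $k$ is therefore that of $h^{I'}_k$, which is also that of $h^I_k$. Thus $|h_k^{I'}|>|h_k^I|$. Repeated exchanges lead to $\{0,\dots,d\}$. ∎

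**Proposition 2 (Coefficient bound).** *Let $u=\sum_iu_i\pi_i$ be a real polynomial of any degree whose coefficient sequence has fewer than $N_*$ sign changes. If $k+N_*\le M/32$, then*
$$
|u_k|\,Y^k\le C^{k+N_*}M^C\max_{l\le M}|E_lu| .
$$

*Proof.* By Andréief's identity, every minor of the Hankel matrix $(\sigma_{i+j})$ is positive. This matrix factors as $L\operatorname{diag}(\|\pi_i\|^2)L^\top$, so $L$ is totally nonnegative by Cryer's theorem. The same is then true of the matrix $E_l\pi_i=L_{li}\|\pi_i\|^2/\sigma_l$.

Put $d=k+N_*$. Among the rows $l\le M$, choose $d+1$ that maximize the minor on columns $0,\dots,d$. This minor is nonzero because $L$ is unit triangular. On those columns, Cramer's rule writes every other row as a combination of the chosen rows with coefficients in $[-1,1]$. So if $\deg h\le d$ and $|E_lh|\le1$ on the chosen rows, then $|E_lh|\le d+1$ for all $l\le M$. Apply Lemma 3 to the chosen rows, and bound the maximum in it by Lemma 2. ∎

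### 5.4 The maximal term

Assume now that the series of $f$ does not terminate. Define the nondecreasing function
$$
t(r)=\log\max_k|a_k|r^k .
$$
Since $|a_k|\le1/\|\pi_k\|$, Lemma 1(c) gives the first two statements below, and nontermination gives the third:
$$
|a_k|\le(Ck^{-1/b})^k\ \ (k\ge1),\qquad t(r)\le Cr^b,\qquad \frac{t(r)}{\log r}\to\infty. \tag{3}
$$
Fix $K\ge1$, depending only on $\mu$, such that $\|\pi_k\|_l\le(KY)^k$ for $k\le2M$ and $l\le M$. Put
$$
T=t(eKY),\qquad n=\min(\lfloor T\rfloor,M).
$$
By the definition of $t$,
$$
|a_k|(KY)^k\le e^{T-k}\qquad\text{for all }k. \tag{4}
$$

**Lemma 4.** *For $l\le M$ we have $|E_lf_n|\le M^{C_f}$. If $T\le M$, then also $\|f_n\|_l\le M^{C_f}$.*

*Proof.* If $T>M$, then $n=M$ and $E_lf_n=E_lf$, so Lemma 1(e) applies.

Let $T\le M$. By (4), $\|f_{n+l}-f_n\|_l\le\sum_{k>T}e^{T-k}<2$. The remainder $f-f_{n+l}$ is orthogonal to $y^lf_n$ in $L^2(\mu)$. Hence
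$$
\|f_n\|_l^2=E_l\big[\big(f-(f_{n+l}-f_n)\big)f_n\big]\le(\|f\|_l+2)\,\|f_n\|_l .
$$
Lemma 1(e) gives both claims. ∎

**Proposition 3 (Growth forces sign changes).** *There is $\lambda_0\ge2eK$, depending only on $\mu$, such that*
$$
t(r)\le C\,N\big(t(\lambda r)\big)
$$
*for all $\lambda\ge\lambda_0$ and all large $r$.*

*Proof.* Put $N_*=N(T)+1$. We claim that, for a large constant $K'$,
$$
t(Y/K')\le CN_*+C_f\log M. \tag{5}
$$
If $N_*>M/64$, this follows from (3). Otherwise consider the terms $|a_k|(Y/K')^k$. Those with $k\ge M/64$ are at most $1$ by (3), and those with $k>T$ are at most $1$ by (4). Every remaining $k$ satisfies $k\le n$ and $k+N_*\le M/32$. Proposition 2 applied to $f_n$, together with Lemma 4, bounds these terms by $C^{N_*}M^{C_f}$. This proves (5).

By the last statement in (3), $C+C_f\log M$ is eventually at most half the left side of (5). Now take $M=\lceil(K'r)^b\rceil$ and $\lambda_0=2eKK'$, and use the monotonicity of $t$ and $N$. ∎

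**Proposition 4 (Minimal growth).** *Let $\gamma=\min(b,1/2)$. For each fixed $\lambda\ge\lambda_0$ and all large $r$,*
$$
t(\lambda r)\ge c\,\lambda^\gamma\,t(r),
$$
*where $c$ does not depend on $\lambda$.*

*Proof.* Take $M=\lfloor(\lambda r/(eK))^b\rfloor$. For large $r$ we have $r/Y\le2eK/\lambda\le1$ and $T\le t(\lambda r)$. By (3), it suffices to prove
$$
t(r)\le C\,T\,(r/Y)^\gamma+C_f\log M. \tag{6}
$$
Let $\varepsilon_0\in(0,1]$ be a constant fixed below. If $T(r/Y)^\gamma\ge\varepsilon_0r^b$, then (6) follows from (3). So assume
$$
T(r/Y)^\gamma<\varepsilon_0r^b. \tag{7}
$$
Since $\gamma\le b$ and $r\le Y$, this implies $T<M$.

Apply Lemma 4 and Lemma 1(b), and sum over $l_0\le l<M$. This bounds the Lebesgue integral of $f_n^2$ over $J=[r_{l_0},r_M]$ by $M^{C_f}$. Nikolskii's inequality gives $\sup_J|f_n|\le M^{C_f}$, and $|J|\asymp Y$.

By Bernstein's growth inequality, a polynomial of degree at most $n$ that is bounded by $1$ on $[0,1]$ is bounded by $e^{2n\sqrt{|\zeta|}}$ at every $\zeta\in\mathbb C$. Write $f_n=\sum_{j\le n}\tau_jy^j$. Rescaling to $J$ and applying Cauchy's estimate, we get
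$$
|\tau_j|\le M^{C_f}\rho^{-j}\exp\big(CT\sqrt{\rho/Y}\big)\qquad\text{for all }\rho\ge1 .
$$

For $k\le n$ we have $a_k=\sum_{j=k}^n\tau_jL_{jk}$. Put $s_j=\max(r,j^{1/b})$, so that $s_j\le Y$. Lemma 1(d) gives $|L_{jk}|r^k\le(C_1s_j)^j$ for some $C_1\ge1$. Take $\rho=e^2C_1s_j$ in the $j$th term, and use $\sqrt{s_j/Y}\le(s_j/Y)^\gamma$. Then
$$
|a_k|r^k\le M^{C_f}\sum_{j=k}^n\exp\big(-2j+C_2T(s_j/Y)^\gamma\big),
$$
where $C_2\ge1$ does not depend on $\varepsilon_0$.

If $s_j>r$, then (7) and $\gamma\le b$ give
$$
T(s_j/Y)^\gamma\le\varepsilon_0r^b(s_j/r)^b=\varepsilon_0j .
$$
Choose $\varepsilon_0=1/C_2$. The sum is then at most $2\exp\big(C_2T(r/Y)^\gamma\big)$. For $k>n$, (4) gives $|a_k|r^k\le1$. This proves (6). ∎

### 5.5 Counting the sign changes

*Proof of Theorem 2.* Given $\varepsilon>0$, choose $\lambda$ so large that $c\lambda^\gamma\ge\lambda^{\gamma-\varepsilon}$. Iterating Proposition 4 shows that $t(r)\ge r^{\gamma-o(1)}$. By (3), we can take $r=cM^{1/b}$ with $t(\lambda_0r)\le M$. Proposition 3 then gives
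$$
N(M)\ge c\,t(r)\ge M^{\gamma/b-o(1)},
$$
which is the second assertion.

For the first, fix $\lambda\ge\lambda_0$, depending only on $\mu$, such that Proposition 4 gives $t(\lambda r)\ge2t(r)$. Put $n_i=t(\lambda^i)$. For $i\ge i_0$,
$$
n_{i+1}\ge2n_i,\qquad N(n_i)\ge c\,n_{i-1},\qquad n_i\le C\lambda^{bi}.
$$
Consequently
$$
\int_{n_i}^{n_{i+1}}\frac{N(s)}{s^2}\,ds\ge\frac{N(n_i)}{2n_i}\ge c\,\frac{n_{i-1}}{n_i}.
$$
The inequality of arithmetic and geometric means gives
$$
\sum_{i=i_0+1}^{I}\frac{n_{i-1}}{n_i}\ge(I-i_0)\Big(\frac{n_{i_0}}{n_I}\Big)^{1/(I-i_0)}\ge(1-o(1))\,\lambda^{-b}I .
$$
Take the largest $I$ with $C\lambda^{b(I+1)}\le M$. Then $n_{I+1}\le M$ and $I\sim\log M/(b\log\lambda)$, which proves the assertion. ∎

*Proof of Theorem 1.* Each object has polynomial growth, and each measure $\nu$ is even and lies in $\mathcal T_\beta$. Let $\nu_2$ be the law of $X^2$ under $\nu$.

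If $z$ is even, write $z(x)=f(x^2)$ and take $\mu=\nu_2$. Then $P_{2k}(x)=\pi_k(x^2)$. If $z$ is odd, write $z(x)=xf(x^2)$ and take $d\mu\propto y\,d\nu_2$. Then $P_{2k+1}(x)=x\pi_k(x^2)$. In both cases Theorem 2 applies with $b=\beta/2$, and the coefficients of $f$ are those of $z$ at orders of its parity.

Let $B(s)$ count the negative coefficients of $f$ with $1\le k\le s$. Each negative coefficient accounts for at most two sign changes, so $B(s)\ge N(s)/2-1$. Partial summation gives
$$
\sum_{1\le k\le M,\ a_k<0}\frac1k\ge\int_1^M\frac{B(s)}{s^2}\,ds .
$$
Both bounds follow. For the positive coefficients, replace $f$ by $-f$. ∎

### 5.6 Sharpness

A polynomial of degree $n$ can imitate a smooth log-density out to distance nearly $n$. Projections of order $M$ are hardly affected by what happens far beyond distance $M^{1/\beta}$. The construction uses the room between these two scales.

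**Theorem 3 (The exponent is attained).** *For every $\beta>1$ and $\theta>0$ there are a density $p$ satisfying the standing assumption and integers $n_i<M_i$, with $M_i\to\infty$ and*
$$
\frac{\log n_i}{\log M_i}\to\frac1\beta ,
$$
*such that each of the three objects has $a_m>0$ at every order $m\in(n_i,M_i]$ of its parity. None of the three series terminates, and each has at most $M_i^{1/\beta+o(1)}$ inverted orders up to $M_i$.*

*Proof.* Let $V_0=(1+x^2)^{\beta/2}$ and $\|V\|_{C^1}=\sup|V|+\sup|V'|$. If $V$ is even and $C^1$ with $\|V-V_0\|_{C^1}<\infty$, then $p\propto e^{-V}$ satisfies the standing assumption. By dominated convergence, each coefficient $a_m$ of each object depends continuously on $V$ in this distance.

*One perturbation.* Let $V$ be even and smooth, with $V-V_0$ compactly supported. Fix $0<\varepsilon<(\beta-1)/2$. For large $H$ put
$$
n=\lceil H^{1+\varepsilon}\rceil,\qquad M=\lfloor H^{\beta-\varepsilon}\rfloor .
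$$
Constants in this step may depend on $V$, $\varepsilon$, and $\theta$, but not on $H$.

Every derivative of $V$ of order $j\ge\beta$ is bounded. Apply Jackson's theorem to $V'$ with $j$ large, and integrate. This gives an even polynomial $q$ of degree at most $n$ with
$$
\|V-q\|_{C^1[-2H,2H]}=O\big(H(H/n)^{j-1}\big)\to0 .
$$
Let $\chi$ be a smooth even cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define
$$
G=q+H^{-1}\cosh(x/H),\qquad \tilde V=V+\chi(x/H)\,(G-V).
$$
Then $\tilde V-V_0$ is smooth and compactly supported, and $\|\tilde V-V\|_{C^1}\to0$.

Up to an additive constant, the three objects $z$ for $p\propto e^{-\tilde V}$ are
$$
\tilde V,\qquad \tilde V',\qquad \tilde V(\cdot+\theta)-\tilde V(\cdot-\theta).
$$
Let $z^*$ be the same expression with $G$ in place of $\tilde V$. Then $z=z^*$ on $|x|\le H/2$. Moreover, $z^*$ is a polynomial of degree at most $n$ plus a multiple of $\cosh(x/H)$ or $\sinh(x/H)$, with multiplier at least $cH^{-2}$.

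The reference measure $\nu$ is even, so $xP_m=P_{m+1}+\rho_mP_{m-1}$ with $\rho_m>0$. Hence $\langle x^j,P_m\rangle\ge0$ for all $j$ and $m$. Uniformly in $H$, the density of $\nu$ is bounded below on $[-1,1]$ and is at most $Ce^{-|x|^\beta/2}$ everywhere. For $n<m\le M$ of the right parity, it follows that
$$
\langle z^*,P_m\rangle\ge\frac{cH^{-m-2}}{m!}\|P_m\|^2\ge e^{-CM\log H},\qquad
\|P_m\|\le\|x^m\|\le e^{CM\log H}.
$$

For $|x|\ge H/2$, Chebyshev's growth bound for $q$ and $q'$ gives
$$
|z|+|z^*|\le C|x|^\beta+CH^\beta(3|x|/H)^n+Ce^{|x|/H}.
$$
Since $n=o(H^\beta)$, the right side is $\exp(o(|x|^\beta))$ uniformly on this range. Thus $\|z-z^*\|\le e^{-cH^\beta}$. As $M\log H=o(H^\beta)$, Cauchy–Schwarz gives $\langle z,P_m\rangle>0$ for all these $m$ once $H$ is large.

*Iteration.* Start from $V_0$ and repeat the step with $\varepsilon_i\to0$ and $H_i\to\infty$. Each step produces finitely many strict inequalities, and these persist on a closed $C^1$ ball about the new function. Choose the balls nested, with radii tending to zero. Their common point gives the required density. ∎

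## 6 Examples

**Order three.** Let $v=\mathbb EX^2$. Then $P_3=x^3-(\mathbb EX^4/v)\,x$, and
$$
\langle S,P_3\rangle=\mathbb EP_3'=3v-\mathbb EX^4/v .
$$
The cubic score is therefore inverted exactly when the excess kurtosis is positive.

**The Laplace law.** For $p=\frac12e^{-|x|}$,
$$
S_3(x)=\frac{2x}3-\frac{x^3}{72},\qquad \mathbb ES_3(X+t)=\frac{7t}{12}-\frac{t^3}{72}.
$$
The cubic term raises the efficiency from $1/2$ to $7/12$ and creates false roots at $\pm\sqrt{42}$. Also $P_4=x^4-\frac{168}5x^2+\frac{216}5$ and $\langle|x|,P_4\rangle=-\frac{192}5$, so the quartic log-density cannot be normalized. None of the three objects is a polynomial. By Theorem 1, each has $M^{1-o(1)}$ inverted orders up to $M$.

**A tail condition is needed.** For $p\propto e^{-\cosh x}$, the objects are $\cosh x$ plus a constant, $\sinh x$, and $2\sinh\theta\sinh x$. Since $\langle x^j,P_m\rangle\ge0$, every coefficient of positive order and the right parity is positive. These series neither terminate nor invert.

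## 7 Consequences

**Corollary 1 (Fractional powers).** *Under the standing assumption, fix $\eta,\eta_0>0$. Expand $-\log p$ in the basis $(|x|^{k\eta})_{k\ge0}$, and expand $S$ and $\Lambda$ in $(\operatorname{sgn}(x)|x|^{\eta_0+k\eta})_{k\ge0}$. Call $k$ inverted if the $k$th function has a negative coefficient in the projection onto functions $0,\dots,k$. Then Theorem 1 holds with the exponent $\min(1,\eta/(2\beta))$.*

*Proof.* Put $y=|x|^\eta$. In the odd case, divide the object by $\operatorname{sgn}(x)|x|^{\eta_0}$ and multiply the measure by $|x|^{2\eta_0}$. Apply Theorem 2 with $b=\beta/\eta$. ∎

**Corollary 2 (Power-law tails).** *Let $p$ be even, with $p(x)\asymp(1+|x|)^{-\alpha-1}$ on $\mathbb R$ and $\alpha>0$. Project $\log p$ onto polynomials in $\log(1+|x|)$, in $L^2(p)$. Unless $\log p$ is almost everywhere such a polynomial, the projection cannot be normalized on a set of orders of positive lower logarithmic density. This set has at least $M^{1/2-o(1)}$ elements up to $M$. In particular, this holds for every Student law.*

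*Proof.* The variable $y=\log(1+|X|)$ has a density comparable to $e^{-\alpha y}$. This density lies in $\mathcal T_1$ and has a finite exponential moment, so polynomials in $y$ are dense. Also $\log p=O(1+y)$, so Theorem 2 applies. For a Student law, $\log p+(\alpha+1)y$ is bounded and nonconstant, so $\log p$ is not a polynomial in $y$. ∎

**The captured fraction does not detect inversion.** For $m\ge1$,
$$
\kappa_m-\kappa_{m-1}=\frac{a_m^2\|P_m\|^2}{\operatorname{Var}_\nu z}.
$$
Every inverted order therefore strictly improves the reading. Under Theorem 1 with $\beta\ge1$, a nonterminating series has inverted truncations whose captured fraction is arbitrarily close to one. The theorem also strengthens the monotonicity lemma of [1] for this class of laws: unless the series terminates, the reading rises strictly on a set of orders of positive lower logarithmic density.

## 8 Limitations

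**The constant.** The counting exponent is sharp for the polynomial basis, but we have not determined the best $\delta$ in Theorem 2. We do not claim that the exponents in §7 are sharp.

**Laws and bases.** Theorem 1 needs symmetry, and Theorem 2 needs a half-line. Nonsymmetric laws on the whole line are not covered. Neither are bounded sets of fractional exponents under power-law tails. For $\beta<1$, termination means only that the coefficients eventually vanish; we do not deduce that the object is a polynomial.

**Global and local behavior.** The results concern population projections. They leave the local efficiency and power statements of [1] intact, since those concern the root near the truth and contiguous alternatives.

## 9 Conclusion

For symmetric laws with regular tails of order $\exp(-|x|^\beta)$ and a polynomially bounded score, raising the order does not permanently repair a truncated likelihood expansion. Each of the three series either terminates or returns to the wrong sign on a positive logarithmic share of the orders. For $\beta>1$, the least possible count up to order $M$ has exponent exactly $1/\beta$. An order selected by its captured fraction should therefore also be checked for the sign of its leading coefficient.

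## References

[1] S. Zabolotnii. One truncated likelihood expansion: estimation, testing, and classification as a single captured-fraction functional. Research Square preprint, 2026. doi:10.21203/rs.3.rs-10226291/v1.

[2] G. Pólya. Untersuchungen über Lücken und Singularitäten von Potenzreihen. *Math. Z.*, 29:549–640, 1929.

[3] A. Eremenko. Densities in Fabry's theorem. arXiv:0709.2360.

[4] A. J. Macintyre. Asymptotic paths of integral functions with gap power series. *Proc. London Math. Soc.* (3), 2:286–296, 1952.

[5] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.*, 44:612–618, 1939.

[6] D. E. Barton and K. E. Dennis. The conditions under which Gram–Charlier and Edgeworth curves are positive definite and unimodal. *Biometrika*, 39:425–427, 1952.

[7] S. Zabolotnii. Matched generating elements in maximum entropy density reconstruction. arXiv:2606.15360, 2026.

[8] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.*, 6:695–709, 2005.

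[9] Yu. P. Kunchenko. *Polynomial Parameter Estimations of Close to Gaussian Random Variables*. Shaker, Aachen, 2002.

[10] C. G. Small, J. Wang, and Z. Yang. Eliminating multiple root problems in estimation. *Statist. Sci.*, 15:313–341, 2000.

[11] R. P. Boas. *Entire Functions*. Academic Press, New York, 1954.

[12] E. Levin and D. S. Lubinsky. *Orthogonal Polynomials for Exponential Weights*. Springer, New York, 2001.

[13] P. Bizeul and B. Klartag. Polynomial approximation in $L^2$ with the double-sided exponential weight via complex analysis. *J. Approx. Theory*, 312:106218, 2025.

[14] P. W. Smith. An improvement theorem for Descartes systems. *Proc. Amer. Math. Soc.*, 70:26–30, 1978.

[15] A. Pinkus. *Totally Positive Matrices*, Chapter 2. Cambridge University Press, 2010.
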